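# Robust Bloom Filters with a Fixed Number of Hash Functions: When Label Clusters Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much robust Bloom filters owe to the assumption that labels form mutually exclusive clusters. A filter gives each of $L$ labels exactly $K$ bits, with $K\ge2$ fixed, and encodes a label set by their union. It is $\rho$-robust if each wrong bit causes at most $\rho$ wrong labels in expectation. We let the label sets be the cliques of an arbitrary co-occurrence graph of maximum degree less than $R$. For every fixed $\rho$ outside an explicit sequence of thresholds, we determine the worst-case optimal length, up to a constant factor when $\rho>1/(K-2)$ and up to a logarithmic factor otherwise. In the first range, clusters save at most a constant factor. Between $1/(K-1)$ and $1/(K-2)$, they can save a power of $L$. In particular, for $K\ge3$, $\rho>1$ and $R\le cL^{1/K}$, where $c=c(K,\rho)>0$, every such graph has optimal length exactly the least $B$ with $\binom BK\ge L$. For $K\ge3$, our filters can be decoded in polynomial time at the cost of a factor 8 in $\rho$.

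## 1 Introduction

In multilabel classification, an input is mapped to a subset of $L$ labels. When $L$ is large, one would like to train far fewer than $L$ binary classifiers. Cissé, Usunier, Artières and Gallinari [5] do so with a Bloom filter. Each label receives $K$ out of $B$ bits, a label set is encoded by the union of its codes, and one classifier is trained per bit. Their filter is robust: the expected number of wrong labels is at most twice the number of wrong bits. It requires a partition of the labels into clusters such that no label set meets two clusters. For equal clusters of size $R$, its length is of order $R^{1-1/K}L^{1/K}$.

The motivation in [5] is that most pairs of labels never occur together. The authors point out that the existence of clusters is a much stronger property. To obtain it, they remove the most connected labels and give up the label sets that still cross between clusters. This raises the question that we study here: *with the same $K$ and the same kind of guarantee, do clusters allow shorter filters than sparse co-occurrence alone?*

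The answer depends on the constant $\rho$ that takes the place of "twice", and it changes at $\rho=1/(K-2)$. Suppose that each label co-occurs with fewer than $R$ others, and fix $K$ and $\rho$.

- If $2\le j\le K-1$ and $\frac1{K-j}<\rho<\frac1{K-j-1}$, the worst-case optimal length is $\Theta(R+L^{1/(j+1)})$, with or without clusters. For $K\ge3$, the guarantee of [5] therefore needs only $O(R+L^{1/K})$ bits and no clustering.
- Below $1/(K-2)$ there are infinitely many regimes, separated by the thresholds $\rho_t=t/((K-2)t+2)$. For $t\ge2$ and $\rho_t<\rho<\rho_{t+1}$, the worst-case length is $\sqrt L+R^{1-1/t}L^{1/t}$ up to a logarithmic factor. Clusters reduce it to $(R+\sqrt L)L^{o(1)}$.

We read $1/0$ as $\infty$. So for $K=2$, the value used in the experiments of [5], the second case extends to arbitrarily large $\rho$.

The main difficulty is the decoder. Nearest-codeword decoding loses a factor 2 in $\rho$, which for $K\ge3$ is enough to merge all the regimes of the second case. We instead obtain the decoder from an inequality between Bayes risks, and we show that a minimal violation of this inequality involves at most two mutually exclusive groups of labels. After a sampling step, few enough potential violations remain for the local lemma to exclude them all.

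Section 2 sets up the framework. Section 3 proves the upper bounds and relates them to earlier work. Section 4 gives the lower bounds, the filters for clustered labels, and the algorithms. The results are theoretical, and we have not optimized the constants.

## 2 Bloom Filters on a Co-occurrence Graph

**Framework** Let $G$ be a graph on a set $\mathcal L$ of $L\ge2$ labels, with maximum degree less than $R$, where $1\le R\le L$. The possible label sets are the cliques of $G$, including the empty set and the singletons. The setting of [5] is that of a *clustered* graph, meaning a disjoint union of cliques. We write $\Gamma(a)$ for the set consisting of $a$ and its neighbours, so $|\Gamma(a)|\le R$.

A *filter* of length $B$ assigns to each label $\ell$ a $K$-subset $h(\ell)$ of $[B]=\{1,\dots,B\}$. It encodes $y\subseteq\mathcal L$ by $\mathbf e(y)=\bigcup_{\ell\in y}h(\ell)$. It is *$\rho$-robust* if some randomized decoder $d$, mapping subsets of $[B]$ to subsets of $\mathcal L$, satisfies

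$$\mathbb E\,|d(z)\triangle y|\le\rho\,|z\triangle\mathbf e(y)|\qquad\text{for all cliques }y\text{ and all }z\subseteq[B].\tag{1}$$

In the notation of [5], this says that $\mathbb H^L\le\frac{\rho B}{L}\mathbb H^B$ for all binary classifiers and all distributions supported on cliques. Here $\mathbb H^L$ and $\mathbb H^B$ are the normalized Hamming losses on labels and on bits.

Let $B_\rho(G)$ be the least length of a $\rho$-robust filter. Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $K$, $\rho$ and other fixed parameters, but never on $G$, $L$ or $R$.

**Codebooks** For $1\le j\le K-1$, a *$j$-codebook* is a family of $K$-subsets of $[B]$ in which any two members share at most $j$ bits. Each set of $j+1$ bits lies in at most one codeword. Hence, for $0\le s\le j+1$,

$$\text{at most }B^{j+1-s}\text{ codewords contain }s\text{ given bits.}\tag{2}$$

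Each codeword rules out at most $2^KB^{K-j-1}$ sets. For $B\ge K$, greedy selection therefore gives at least $\gamma B^{j+1}$ codewords, where $\gamma=(2K)^{-K}$.

Let $\beta_j(L)$ be the least $B$ for which a $j$-codebook of size $L$ exists. Then $\beta_j(L)=\Theta(L^{1/(j+1)})$, and $\beta_{K-1}(L)$ is the least $B$ with $\binom BK\ge L$.

**Elementary constraints** By (1), the decoder returns $y$ almost surely on input $\mathbf e(y)$. So any two cliques satisfy

$$|y\triangle y'|\le\rho\,|\mathbf e(y)\triangle\mathbf e(y')|.\tag{3}$$

In particular, the subsets of a clique have distinct encodings. Also, if $\rho<1/(K-j-1)$, applying (3) to singletons shows that two labels share at most $j$ bits. With $\omega(G)$ the size of a largest clique, we get

$$B_\rho(G)\ge\omega(G),\qquad\text{and}\qquad B_\rho(G)\ge\beta_j(L)\ \text{ if }\rho<\tfrac1{K-j-1}.\tag{4}$$

Similarly, $\rho<1/K$ is impossible, and $\rho<1/(K-1)$ forces disjoint codes, so $KL$ bits. Disjoint codes achieve $\rho=1/K$: output each label with probability equal to the fraction of its bits that lie in $z$.

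## 3 From Code Overlaps to Robust Filters

We first reduce robustness to a condition on the way codes overlap. We then show that this condition can be met on every graph.

### 3.1 Reduction to Two Groups of Labels

Call $h$ *proper* if adjacent labels have disjoint codes, and assume this throughout the subsection. For $T\subseteq\mathcal L$, let $\mathcal P(T)\subseteq[0,1]^{\mathcal L}$ be the convex hull of the indicator vectors of the cliques contained in $T$. A point $q\in\mathcal P(T)$ lists the label probabilities of a random clique. Since $h$ is proper, bit $b$ is then set with probability
$$m_b(q)=\sum_{\ell:\,b\in h(\ell)}q_\ell .$$

Write $\|x\|$ for the distance from $x$ to the nearest integer. On $[0,1]$ this is the concave function $\min(x,1-x)$, the Bayes risk of a binary variable with mean $x$. Say that $T$ is *$\rho$-good* if

$$\Phi_\rho(q):=\rho\sum_b\|m_b(q)\|-\sum_\ell\|q_\ell\|\ \ge0\qquad\text{for all }q\in\mathcal P(T).$$

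**Lemma 1** *If $\mathcal L$ is $\rho$-good, then $h$ is $\rho$-robust.*

*Proof* Fix $z$. Consider the finite zero-sum game in which the decoder picks $u\subseteq\mathcal L$, an adversary picks a clique $y$, and the decoder pays $|u\triangle y|-\rho|z\triangle\mathbf e(y)|$.

Against a random clique with label probabilities $q$, the reply $u=\{\ell:q_\ell>1/2\}$ has $\mathbb E|u\triangle y|=\sum_\ell\|q_\ell\|$. Moreover, $\mathbb E|z\triangle\mathbf e(y)|\ge\sum_b\|m_b(q)\|$. The expected payment is thus at most $-\Phi_\rho(q)\le0$. By the minimax theorem, some random $u$ pays at most 0 in expectation against every $y$. Take it as $d(z)$. □

The next step bounds the number of cliques to be considered at once, at a small cost in $\rho$.

**Lemma 2** *Let $k\ge2$. If every union of $k$ cliques is $\rho$-good, then $\mathcal L$ is $\rho/(1-k^{-1/2})$-good.*

*Proof* Let $q$ be the mean of a random clique, and let $\tilde q$ be the average of $k$ independent copies of that clique. Then $\Phi_\rho(\tilde q)\ge0$ always. By concavity, $\mathbb E\|m_b(\tilde q)\|\le\|m_b(q)\|$.

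For a label $\ell$, put $a=|2q_\ell-1|$. Then
$$\mathbb E|2\tilde q_\ell-1|\le\sqrt{a^2+(1-a^2)/k}\le a+(1-a)k^{-1/2}.$$
The second inequality holds because the square root is convex in $a$ and the two sides agree at $a=0$ and $a=1$. Since $\|x\|=(1-|2x-1|)/2$ on $[0,1]$, we obtain $\mathbb E\|\tilde q_\ell\|\ge(1-k^{-1/2})\|q_\ell\|$. Now take expectations in $\Phi_\rho(\tilde q)\ge0$. □

A set of labels carries a second graph besides $G$, in which two labels are joined when their codes intersect. Call the set *linked* if this second graph is connected.

**Lemma 3** *Let $T$ be minimal under inclusion among the sets that are not $\rho$-good. Then $T$ is linked, and $G[T]$ has at most two connected components.*

*Proof* Take $q\in\mathcal P(T)$ with $\Phi_\rho(q)<0$. Suppose that $T$ splits into nonempty sets $T'$ and $T''$ with no common bit. The restrictions of $q$ lie in $\mathcal P(T')$ and $\mathcal P(T'')$, and their values of $\Phi_\rho$ add up to $\Phi_\rho(q)$. One of the values is negative, which contradicts minimality.

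Now let $T_1,\dots,T_s$ be the components of $G[T]$, and suppose that $s\ge3$. Every clique in $T$ lies in one component. So $q=\sum_i\pi_iq^{(i)}$, with $q^{(i)}\in\mathcal P(T_i)$ and $\pi$ a probability vector. Keep the $q^{(i)}$ fixed and vary $\pi$. The sum over bits in $\Phi_\rho$ is concave in $\pi$. The sum over the labels of $T_i$ is linear in $\pi_i$ as long as $\pi_i\le1/2$.

- If some $\pi_i$ exceeds $1/2$, fix it. Then $\Phi_\rho$ is concave on the simplex of the remaining coordinates, whose vertices have at most one nonzero entry.
- Otherwise, $\pi$ lies in the polytope $\{0\le\pi_i\le1/2,\ \sum_i\pi_i=1\}$. On this polytope $\Phi_\rho$ is concave, and each vertex has two nonzero entries.

A concave function on a polytope attains its minimum at a vertex. In both cases, $\Phi_\rho$ is therefore negative at a point supported on at most two components. This again contradicts minimality. □

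The *excess* of a linked set $T$ is
$$\operatorname{ex}(T)=(K-1)|T|+1-|\mathbf e(T)|.$$
It is the number of independent cycles in the incidence graph between the labels of $T$ and their bits.

Starting from any label, we can order $T$ as $\ell_1,\dots,\ell_n$ so that each later label shares a bit with an earlier one. If $s_i$ bits of $\ell_i$ occur in earlier labels, then $s_1=0$, $s_i\ge1$ for $i\ge2$, and

$$\operatorname{ex}(T)=\sum_{i\ge2}(s_i-1).\tag{5}$$

Recall that $\rho_n=n/((K-2)n+2)$. This sequence increases to $1/(K-2)$, with $\rho_1=1/K$ and $\rho_2=1/(K-1)$.

**Lemma 4** *Let $T$ be a linked set of $n$ labels.*

*(i) If $\operatorname{ex}(T)=0$, then $T$ is $\rho_n$-good.*

*(ii) If $2\le j\le K-1$ and $\operatorname{ex}(T)\le j-1$, then $T$ is $\frac1{K-j}$-good.*

*Proof* Let $q\in\mathcal P(T)$. Order $T$ as above, starting from a label that maximizes $\|q_\ell\|$. Put $a_i=\|q_{\ell_i}\|$ and $\sigma=\sum_ia_i$.

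By the triangle inequality modulo 1, $\|m_b(q)\|$ is at least the $a_i$ of the first label containing $b$, minus the $a_i$ of all later labels containing $b$. Summing over bits gives
$$\sum_b\|m_b(q)\|\ge\sum_i(K-2s_i)a_i=(K-2)\sigma+2a_1-2\sum_{i\ge2}(s_i-1)a_i .$$

In case (i), the last sum vanishes and $a_1\ge\sigma/n$. The right side is then at least $\sigma/\rho_n$.

In case (ii), let $a'=\max_{i\ge2}a_i$, with $a'=0$ if $n=1$. We have $a'\le a_1$ and $2a'\le\sigma$. By (5), the right side is at least $(K-2)\sigma-2(j-2)a'\ge(K-j)\sigma$. □

### 3.2 Choosing the Codes

**Conditions on the codes** Fix $k\ge2$ and $1\le j\le K-1$. When $j=1$, also fix $t\ge2$. Call $T$ *relevant* if it is a union of at most $k$ cliques and $G[T]$ has at most two components. We look for an injection $h$ into a $j$-codebook such that:

1. adjacent labels have disjoint codes;
2. every relevant linked set has excess at most $j-1$;
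3. if $j=1$, every relevant linked set has at most $t$ labels;
4. every linked subset of a neighbourhood $\Gamma(a)$ has excess 0;
5. no union of $k$ neighbourhoods contains a linked set of $n_0=\lceil\ln L\rceil+1$ labels.

Conditions 4 and 5 are used only by the algorithms of Section 4.

**The local lemma** A *pattern* is an injection $\varphi$ from a set of labels into the codebook. It *occurs* if $h$ extends it. Two distinct patterns are *neighbours* if they share a label or a codeword.

Let $h$ be a uniformly random injection, and consider a family of forbidden patterns. Suppose that there are numbers $x_\varphi\in(0,1)$ such that every forbidden $\varphi$ satisfies

$$\mathbb P(\varphi\text{ occurs})\le x_\varphi\prod_{\psi}(1-x_\psi),\tag{6}$$

where $\psi$ runs over the forbidden neighbours of $\varphi$. The local lemma for injections of Lu and Székely [12] then gives an injection in which no forbidden pattern occurs.

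**Lemma 5** *There is $\delta=\delta(K,k)>0$ with the following property. Take a $j$-codebook on $[B]$ of size $M\ge\max(L,\gamma B^{j+1})$. Assume that $R\le\delta B$ and, if $j=1$, that $R^{1-1/t}L^{1/t}\le\delta B$. Then some injection into this codebook satisfies Conditions 1–5.*

*Proof* In this proof, $C$ depends only on $K$ and $k$.

*Counting patterns.* Fix a set $T$ of $n\ge2$ labels, a label $\ell\in T$, its codeword, and $0\le r\le j$. We claim that at most $C^nn!\,B^{j(n-1)-r}$ patterns on $T$ make it linked with excess at least $r$.

Such a pattern has a spanning tree of intersecting codes, and there are $n^{n-2}\le e^nn!$ trees on $T$. For each tree, fix an order that starts at $\ell$ and lists parents before children. By (5), there are integers $0\le r_i\le s_i-1$, for $i\ge2$, with sum $r$. They can be specified in at most $n^r$ ways.

For each $i\ge2$, specify a bit that $\ell_i$ shares with its parent, and $r_i$ further bits that it shares with earlier labels. This can be done in at most $K(Kn)^{r_i}$ ways. By (2), at most $B^{j-r_i}$ codewords then remain for $\ell_i$. Multiplying these numbers proves the claim.

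A pattern on $n$ labels occurs with probability $1/(M(M-1)\cdots(M-n+1))\le(e/M)^n$. Take a family of $n$-sets in which each label lies in at most $F/n!$ members. Forbid all patterns that make a member linked with excess at least $r$. The forbidden patterns that use a given label have total probability at most

$$M\cdot\frac F{n!}\cdot C^nn!\,B^{j(n-1)-r}\Big(\frac eM\Big)^n\le\frac{C^nF}{B^{\,n-1+r}},\tag{7}$$

where the first factor $M$ chooses its codeword. The same bound holds for the patterns that use a given codeword, since its label can be chosen in $L\le M$ ways.

*Counting relevant sets.* Let $T\ni\ell$ be relevant, with $n\ge2$ labels. Partition it into at most $k$ nonempty cliques. Order them so that the first contains $\ell$ and every later one, with at most one exception, contains a neighbour of an earlier label.

There are at most $2^n$ choices for the sizes $n_i$ of the cliques, and at most $k$ choices for the position or absence of the exception. The first label of each later clique has at most $nR$ choices, or $L$ choices for the exception. The other labels of clique $i$ have at most $R^{n_i-1}/(n_i-1)!$ choices. Finally,
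$$\prod_i\frac1{(n_i-1)!}=\frac{\prod_in_i}{\prod_in_i!}\le\frac{2^nk^n}{n!}.$$
Since $R\le L$, the label $\ell$ lies in at most $C^nLR^{n-2}/n!$ relevant $n$-sets.

*Applying the local lemma.* We forbid the following patterns. Condition 2 is automatic for $n\le2$, by the definition of a $j$-codebook.

| Condition | Sets | $n$ | $r$ | $F$ | Bound (7) |
|---|---|---|---|---|---|
| 1 | edges of $G$ | $2$ | $0$ | $2R$ | $C\delta$ |
| 2 | relevant | $\ge3$ | $j$ | $C^nLR^{n-2}$ | $C^n\delta^{n-2}$ |
| 3 (if $j=1$) | relevant | $\ge t+1$ | $0$ | $C^nLR^{n-2}$ | $C^n\delta^{n-1}$ |
| 4 | inside one neighbourhood | $\ge2$ | $1$ | $nR^n$ | $C^n\delta^n$ |
| 5 | inside $k$ neighbourhoods | $n_0$ | $0$ | $nL^k(kR)^{n-1}$ | $C^n\delta^{n-1}$ |

The second row uses $L\le M\le B^{j+1}$. The third uses $LR^{t-1}\le(\delta B)^t$, and the fifth uses $L\le e^{n_0}$. Every entry of the last column is at most $(C\delta^{1/3})^n$.

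For a forbidden pattern on $n$ labels, set $x_\varphi=2^n\,\mathbb P(\varphi\text{ occurs})$. If $\delta$ is small enough, the $x_\varphi$ sum to at most $1/4$ at each label and at each codeword. A pattern has $n$ labels and $n$ codewords, so the product in (6) is at least $(3/4)^{2n}\ge2^{-n}$. Thus (6) holds. □

**Robustness** We can now bound the length on an arbitrary graph.

**Theorem 1** *Fix $K\ge2$ and $\rho$. Let $G$ have $L$ labels and maximum degree less than $R\le L$.*

*(a) If $2\le j\le K-1$ and $\rho>1/(K-j)$, then $B_\rho(G)\le\max\{\beta_j(L),\,CR\}$.*

*(b) If $t\ge2$ is fixed and $\rho>\rho_t$, then $B_\rho(G)\le C\big(\sqrt L+R^{1-1/t}L^{1/t}\big)$.*

*Proof* In case (a), put $\rho^*=1/(K-j)$ and $B=\max\{\beta_j(L),\lceil R/\delta\rceil\}$. In case (b), put $j=1$, $\rho^*=\rho_t$ and $B=\max\{\beta_1(L),\lceil R^{1-1/t}L^{1/t}/\delta\rceil\}$. Here $\delta=\delta(K,k)$, and $k$ is chosen so that $\rho^*/(1-k^{-1/2})\le\rho$. Apply Lemma 5 to a largest $j$-codebook on $[B]$. The resulting filter is proper.

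Suppose that a union of $k$ cliques is not $\rho^*$-good, and take a minimal subset $T$ of it that is not $\rho^*$-good. By Lemma 3, $T$ is linked and relevant. Conditions 2 and 3 and Lemma 4 then show that $T$ is $\rho^*$-good, a contradiction. Lemmas 2 and 1 complete the proof. □

When the degrees are small, the theorem gives the exact optimum. When they are uneven, we can treat the hubs separately, as in [5].

**Corollary 1** *Fix $K\ge3$ and $\rho>1$.*

*(i) If $G$ has maximum degree less than $R\le cL^{1/K}$, then $B_\rho(G)=\min\{B:\binom BK\ge L\}$.*

*(ii) If $G$ has at most $E$ edges, where $1\le E\le\binom L2$, then $B_\rho(G)=O(\sqrt E+L^{1/K})$. Some such graph requires this order.*

*Proof* Part (i) follows from Theorem 1(a) and (4), with $j=K-1$.

For (ii), at most $2\sqrt E$ labels have degree at least $\sqrt E$. Give each of them $K$ private bits, and apply Theorem 1(a) to the other labels. The inequalities (1) for the two parts add up. The lower bound follows from (4) for a clique on $\lfloor\sqrt E\rfloor$ labels together with isolated labels. □

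### 3.3 Relation to Earlier Work

For $K\ge3$, Theorem 1 replaces the length $R^{1-1/K}L^{1/K}$ of [5] by $O(R+L^{1/K})$. It also lowers the constant from 2 to any number above 1 and drops the clustering assumption. For $K=2$ and the constant 2, it gives $O(\sqrt L+R^{2/3}L^{1/3})$ without clusters, against order $\sqrt{RL}$ in [5].

Later reductions of multilabel classification use group testing designs [16, 15]. The classical designs handle all sets of at most $s$ labels. Disjunct matrices of this kind give no compression unless $K>s$, and Inan, Kairouz and Özgür [9] find their length nearly exactly for $K$ of the form $ls+1$. Our label sets may have size a power of $L$ while $K=3$. Group testing on prescribed set systems [6, 8] does exploit structure, but it addresses exact identification rather than the proportional guarantee (1) at a fixed $K$.

The closest results are the model-based expanders of Indyk and Razenshteyn [10]. Applied to pairs of neighbourhoods and decoded by the nearest codeword, they already give robust filters of length $O(R)$ when $R$ is a fixed power of $L$ and $K$ is a sufficiently large constant. They determine the required $K$ only up to a constant factor, which corresponds to a length $R+L^{O(1/K)}$. That precision gives neither the exponents above nor the difference between clustered and general graphs.

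Several of our tools have earlier sources. The sampling in Lemma 2 follows the sparsification of mixed strategies [11]. The summation in Lemma 4 adapts the expander argument of Berinde et al. [4] to distances modulo 1. Alon, McDiarmid and Reed [1] and Aravind and Subramanian [2] used the local lemma to restrict the union of two colour classes, and random graphs to match such bounds up to logarithms. Section 4 follows the same plan.

## 4 Optimality and the Value of Clusters

By (4), Theorem 1(a) has the right order when $\rho<1/(K-j-1)$, for every graph with a clique of size $R$. We now show that Theorem 1(b) is nearly tight in the worst case, and that clustered graphs can do much better.

**Overlapping clusterings** Our hard graph is a union of $O(\ln L)$ random clusterings. Fix $t\ge2$ and put $n=t+1$. A *chain* is a sequence of distinct labels $\ell_1,\dots,\ell_n$, together with bits $b_i\in h(\ell_i)\cap h(\ell_{i+1})$ such that $b_i\ne b_{i+1}$.

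Suppose that the labels in odd positions form a clique $y$ and those in even positions form a clique $y'$. Of the $Kn$ incidences between these labels and their bits, at least $2(n-1)$ involve bits of $\mathbf e(y)\cap\mathbf e(y')$. So $|\mathbf e(y)\triangle\mathbf e(y')|\le(K-2)n+2$, and (3) forces

$$\rho\ge\rho_{t+1}.\tag{8}$$

Given a colouring of the labels, call a chain *alternating* if the colour is constant on its odd positions and constant on its even positions.

**Lemma 6** *Let $P$ be large enough in terms of $t$, and put $D=\lceil P^{1-1/t}\rceil$. Fix a filter of length at most $L/D$ in which any two labels share at most one bit. Colour the labels independently and uniformly with $P$ colours. The probability that no chain is alternating is at most $e^{-c_0L}$, where $c_0=c_0(t)>0$.*

*Proof* Keep two bits of each code. The labels become the $L$ edges of a simple graph on the bits. Split each vertex of degree $u$ into $\lceil u/D\rceil$ vertices of degree at most $D$. This leaves at most $3L/D$ vertices. Then repeatedly delete vertices of degree less than $D/6$, which removes at most $L/2$ edges.

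The remaining simple graph $H$ has at least $L/2$ edges and all degrees in $[D/6,D]$. Every oriented path with $n$ edges in $H$ is a chain. For $D\ge12n$, there are at least $L(D/12)^t$ such paths. Each is alternating with probability $P^{-(t-1)}$. The number $Y$ of alternating paths therefore has $\mathbb EY\ge12^{-t}L$.

Let $Z$ count the ordered pairs of alternating paths that share an edge, including equal pairs. We claim that $\mathbb EZ\le C\,\mathbb EY$. Fix the first path and condition on its colours. There are at most $C$ ways to specify the $i\ge1$ shared edges, together with their positions and orientations in the second path. There are two cases.

- *The shared positions include both parities.* There are at most $D^{n-i}$ ways to complete the second path. Each completion is alternating with probability at most $P^{-(n-i)}$. The product is at most 1.
- *The shared positions have the same parity.* They are then separated by $i-1$ nonempty gaps. Since $H$ is simple, the last edge of each gap is determined by its endpoints. So there are at most $D^{n-i-(i-1)}$ completions. Each is alternating with probability at most $P^{-(n-i-1)}$. As $D^2\ge P$, the product is
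$$\frac{D^t}{P^{t-1}}\Big(\frac P{D^2}\Big)^{i-1}\le2^t .$$

This proves the claim.

Let $X$ be the largest number of edge-disjoint alternating paths. Turán's bound on the independence number gives $Y^2\le XZ$. By the Cauchy–Schwarz inequality, $\mathbb EX\ge(\mathbb EY)^2/\mathbb EZ\ge cL$. Changing the colour of one label changes $X$ by at most 1. The bounded differences inequality [13] now gives $\mathbb P(X=0)\le\exp(-2(\mathbb EX)^2/L)\le e^{-c_0L}$. □

**Theorem 2** *Fix $K\ge2$, $t\ge2$ and $\rho<\rho_{t+1}$. For all $1\le R\le L$, some graph $G$ with $L$ labels and maximum degree less than $R$ satisfies*
$$B_\rho(G)\ge c\Big(\sqrt L+(R/\ln L)^{1-1/t}L^{1/t}\Big).$$

*Proof* Since $\rho<1/(K-2)$, any two labels of a $\rho$-robust filter share at most one bit. By (2), its length is at least $\sqrt L$. This settles the cases where $L$ is bounded or $R<2\ln L$.

Otherwise, put $N=\lceil(2K/c_0)\ln L\rceil$ and $P=\lceil8NL/R\rceil$. Then $P\ge8N$ is large enough for Lemma 6. Draw $N$ independent colourings, and join two labels if they have the same colour in at least one of them.

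The degree of a label is at most a binomial variable with mean at most $R/8$. It is therefore at least $R$ with probability at most $(e/8)^R\le L^{-2}$. So all degrees are less than $R$ with probability at least $1-1/L$.

There are at most $L^{KL}$ filters of the kind considered in Lemma 6. With probability at least $1-L^{KL}e^{-c_0LN}\ge1-L^{-KL}$, each of them has an alternating chain in some colouring. By (8), none of them is then $\rho$-robust.

Some graph has both properties. For this graph, $B_\rho(G)>L/D\ge c\,(R/\ln L)^{1-1/t}L^{1/t}$. □

**A single clustering** For clustered graphs, we use the construction of Ruzsa and Szemerédi [14]. It relies on Behrend's sphere construction [3], in the following standard form. For fixed $K$ and every $n\ge2$, there is a set $A$ of $n$ positive integers, all at most $n\,e^{C\sqrt{\ln n}}$, with this property: if $a,a',a''\in A$ and $ua+va'=(u+v)a''$ for some $u,v\in[K]$, then $a=a'=a''$.

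**Theorem 3** *Fix $K\ge2$ and $\rho\ge1/(K-1)$. If $G$ is clustered, with clusters of size at most $R$, then $B_\rho(G)\le(R+\sqrt L)\,e^{C\sqrt{\ln L}}$.*

*Proof* Let $s=\max(R,\lceil\sqrt L\rceil)$. Merging clusters only adds label sets. By merging greedily until each new cluster reaches size $s$, we may assume that there are at most $n=2s$ clusters, each of size at most $n$.

Name each label by a pair $(x,a)$, where $x\in[n]$ is its cluster and $a\in A$. Set
$$h(x,a)=\{(i,\,x+ia):i\in[K]\}.$$
This filter is proper and has the stated length.

Suppose that a label $(x',a')$ shares two bits with the labels of cluster $x$. Then $x'+ia'=x+ia$ and $x'+i'a'=x+i'a''$ for some $i<i'$ and $a,a''\in A$. Subtracting gives $ia+(i'-i)a'=i'a''$. So $a=a'$, and hence $x=x'$.

Each label therefore shares at most one bit with any other cluster, and that bit belongs to a single label of the cluster. A linked set inside two clusters thus has at most two labels and excess 0. By Lemma 4(i), it is $\rho_2$-good. By Lemma 3, a minimal set that is not $\rho_2$-good would be such a set, so none exists. Since $\rho_2=1/(K-1)$, Lemma 1 completes the proof. □

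**Results** Table 1 combines the three theorems with the constraints of Section 2.

Table 1: Optimal length for fixed $K$ and $\rho$.

| Range of $\rho$ | Worst graph of degree $<R$ | Clustered graph, largest cluster of size $R$ |
|---|---|---|
| $\frac1K\le\rho<\frac1{K-1}$ | $KL$ | $KL$ |
| $\rho_t<\rho<\rho_{t+1}$, $t\ge2$ | $\sqrt L+R^{1-1/t}L^{1/t}$, within a factor $O(\ln L)$ | $(R+\sqrt L)\,L^{o(1)}$ |
| $\frac1{K-j}<\rho<\frac1{K-j-1}$, $2\le j\le K-1$ | $\Theta(R+L^{1/(j+1)})$ | $\Theta(R+L^{1/(j+1)})$ |

For example, take $R=\lceil\sqrt L\rceil$. In the middle row, the worst graph needs $L^{1/2+1/(2t)+o(1)}$ bits, while a clustered graph needs only $L^{1/2+o(1)}$. For $K=2$, the filter of [5] has length of order $L^{3/4}$, an order that every graph of this degree attains as soon as $\rho>1$.

Two gaps remain for general graphs. One is the logarithmic factor in the middle row. The other concerns the thresholds $\rho=\rho_t$ ($t\ge2$) and $\rho=1/(K-j)$ ($j\ge2$), where the loss in Lemma 2 leaves the optimal length undetermined.

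**Running time** The decoder of Lemma 1 can be found by linear programming. Let $p_\ell\in[0,1]$ be the probability of outputting $\ell$ on input $z$. For a proper filter,

$$|z\triangle\mathbf e(y)|=|z|+\sum_{\ell\in y}w_\ell,\qquad w_\ell=K-2|z\cap h(\ell)|.\tag{9}$$

So (1) holds at $z$ exactly when $\sum_\ell p_\ell+\sum_{\ell\in Q}\max(0,1-2p_\ell-\rho w_\ell)\le\rho|z|$ for every maximal clique $Q$. A general graph may have exponentially many maximal cliques. For $K\ge3$, we can avoid listing them at the cost of a constant factor.

**Theorem 4** *Fix the parameters of Theorem 1. A $\rho$-robust filter whose length is within a constant factor of the bound there can be found in expected time polynomial in $L$. In case (a) with $j=K-1$, the bound itself is attained. If $K\ge3$, the filter has a deterministic decoder that runs in time $O(LR^2)$ and satisfies (1) with $8\rho$ in place of $\rho$.*

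*Proof* Use all $K$-sets as the codebook if $j=K-1$. Otherwise, use a greedy codebook, with $B$ increased by a constant factor so that $\gamma B^{j+1}\ge L$. Add dummy labels to make $h$ a bijection.

Under (6), the swapping algorithm of Harris and Srinivasan [7] avoids all forbidden patterns after at most $\sum_\varphi x_\varphi/(1-x_\varphi)$ resamplings in expectation. Here this sum is at most $L/3$. Each resampling needs one forbidden pattern that currently occurs, and we find one as follows. Conditions 1 and 4 are checked directly. Condition 5 is checked by computing the linked components of the at most $L^k$ unions of $k$ neighbourhoods. If it holds, every relevant linked set lies in such a component, which has fewer than $n_0$ labels. We then check Conditions 2 and 3 by trying the at most $(k+1)^{n_0}=L^{O(1)}$ ways to pick $k$ disjoint subsets of each component.

To decode $z$, call a set of labels a *packing* if its codes are pairwise disjoint, and proceed in three steps.

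a. For each label $a$, find a packing $S_a\subseteq\Gamma(a)$ that minimizes $|z\triangle\mathbf e(S_a)|$. The objective has the additive form (9), and the incidence graph of $\Gamma(a)$ is a forest by Condition 4. Dynamic programming solves this in time $O(R)$.

b. While $S_a$ contains two nonadjacent labels, delete both. This gives a clique $y_a$ in time $O(R^2)$.

c. Among the cliques $y_a$ and the empty set, output one, $\hat y$, whose encoding is closest to $z$.

Let $y$ be the true clique and put $\varepsilon=|z\triangle\mathbf e(y)|$. Suppose that $y$ is nonempty, and take $a\in y$. Then $y$ is a packing in $\Gamma(a)$, so the set found in step a satisfies $|\mathbf e(S_a)\triangle\mathbf e(y)|\le2\varepsilon$.

Put $T=S_a\triangle y$. Condition 4, applied to the linked components of $T$, gives $|\mathbf e(T)|\ge(K-1)|T|$. Since $S_a$ and $y$ are packings,
$$2\varepsilon\ge|\mathbf e(S_a)\triangle\mathbf e(y)|=2|\mathbf e(T)|-K|T|\ge(K-2)|T|.$$

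Each pair deleted in step b contains a label outside $y$, so $|y_a\triangle y|\le|T|$. Hence
$$|z\triangle\mathbf e(\hat y)|\le\varepsilon+K|T|\le\varepsilon+\frac{2K}{K-2}\,\varepsilon\le7\varepsilon .$$
The bound $7\varepsilon$ also holds when $y$ is empty, since the empty set is a candidate in step c. Therefore $|\mathbf e(\hat y)\triangle\mathbf e(y)|\le8\varepsilon$, and (3) gives $|\hat y\triangle y|\le8\rho\varepsilon$. □
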